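\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Inverse regression and Gaussian rigidity for spatial random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Loubes and Yao proposed to predict a stationary Markov random field from its neighbours by inverse regression, under Li's linearity condition, as a non-Gaussian alternative to kriging. We ask which fields satisfy both the model and the condition. Among reflection positive single-index fields with a spectral density, only the Gaussian ones do, once the window of regressors is three times as wide as the neighbourhood. For all the others, the inverse regression space strictly contains the true direction and the kriging weights have infinite range. For nearest-neighbour fields in dimension at least two, even a rational spectral density forces Gaussianity. This last statement fails on the line, where we build a counterexample from the non-Gaussian fixed point of Dyson's hierarchical model.
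\end{abstract}

\maketitle

\noindent\textsc{Keywords:} Inverse regression; Linearity condition; Markov random fields; Kriging; Reflection positivity; Rational spectral density.

\section{Introduction}

A missing value of a random field is commonly predicted by \emph{kriging}, that is, by the best linear combination of the surrounding values (see Cressie \cite{cressie}). This is optimal for Gaussian fields. For other fields one can estimate the conditional expectation nonparametrically, as in Biau and Cadre \cite{biau}, at a rate which deteriorates with the number of neighbours.

Dimension reduction lies between these two methods. Suppose that the law of $Y$ given a centred vector $X\in\R^d$ depends only on $\Phi X$, where $\Phi$ is a $D\times d$ matrix. Put $\Sigma=\var X$ and $\Sigma_e=\var\,\E(X|Y)$. Li \cite{li} showed that under the \emph{linearity condition}
\begin{equation}\label{eq:li}
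\E(X\,|\,\Phi X)\ \text{is a linear function of}\ \Phi X,
\end{equation}
the range of $\Sigma^{-1}\Sigma_e$ is contained in the row space of $\Phi$, called the effective dimension reduction (EDR) space. The condition holds for elliptical laws, and approximately for most projections in high dimension (Hall and Li \cite{hall}). Loubes and Yao \cite{LY} brought the method to random fields. Later spatial versions, such as those of Muehlmann et al.\ \cite{muehl} and Chatla and Liu \cite{chatla}, also assume \eqref{eq:li} or a stronger condition.

The spatial predictor of \cite[Section 4]{LY} differs from an ordinary regression in one respect. The response is a value of a stationary Markov field, and the regressors are the values of \emph{the same field} in a window around it. Each regressor is therefore the response at another site. A model for $Y$ given $X$ now constrains the law of $X$, and \eqref{eq:li} is no longer a separate assumption on the design. \emph{Which fields satisfy both?} To our knowledge this question has not been asked.

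We answer it for $D=1$, for fields which have a spectral density and are reflection positive. The latter is a standard property of Markov fields with axial symmetry. We prove three things.
\begin{enumerate}
\item Li's inclusion is reversed: the range of $\Sigma^{-1}\Sigma_e$ always \emph{contains} the EDR space (Proposition \ref{prop:reverse}).
\item In a window three times as wide as the neighbourhood, the two spaces coincide, or \eqref{eq:li} holds, only if the field is Gaussian. It is already enough that the kriging weights have finite range (Theorem \ref{thm:main}). So the optimal predictor improves on kriging exactly when \eqref{eq:li} fails.
\item For nearest-neighbour fields on $\Z^N$, $N\ge2$, a rational spectral density is enough (Theorem \ref{thm:rational}). Thus no non-Gaussian field of this kind has the covariance of any conditional autoregression, simultaneous autoregression or ARMA model. For $N=1$ this is false (Proposition \ref{prop:line}).
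\end{enumerate}
No differentiability of the densities and no smallness of the interaction is assumed.

The closest statistical work that we know is that of Loh and Wainwright \cite{loh}, who ask how the inverse covariance of a non-Gaussian graphical model is related to its graph. They show that it respects the graph for binary variables on a tree, and their converse statements hold for generic parameters on a finite graph. For our fields on the infinite lattice we determine the exceptional set exactly. Fields with linear regressions, studied by Hammersley \cite{hamm} and Bryc \cite{bryc}, are assumed to have linear conditional expectations. Here the link is unknown, and a hypothesis on the covariance alone suffices. The screening effect and the optimality of kriging have also been studied asymptotically, as the sites become dense: see Stein \cite{stein}, and Bevilacqua and Araya \cite{bevi}.

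Our two theorems are lattice analogues of the Jost--Schroer theorem of quantum field theory, by which a field with a free two-point function is free (see \cite[Chapter 4]{SW}, and Greenberg \cite{green} for an extension). We borrow its plan, which is to produce a vector of norm zero and then deduce a local identity. In the continuum the second step is the Reeh--Schlieder theorem, whose proof continues analytically in the space-time variables. That is not available on a lattice. We use instead the completeness of exponential families, and the recovery of the field along infinite diagonal rays (Lemma \ref{lem:finite}).

Section \ref{s:frame} gives the assumptions. Section \ref{s:cov} describes the matrix $\Sigma_e$, and Section \ref{s:pred} deals with prediction and with rational spectral densities. Section \ref{s:concl} concludes. All proofs are in Section \ref{s:proof}.

\section{Setting and preliminary results}\label{s:frame}

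\subsection{Notation and assumptions}

Let $(\xi_v,\ v\in\Z^N)$, $N\ge1$, be a real strictly stationary field with $\E\xi_0=0$ and $\E\xi_0^2<\infty$. We write $v=(v_1,\dots,v_N)$ for a site, $e_1,\dots,e_N$ for the canonical basis, and $Q_n=\{-n,\dots,n\}^N$. For $A\subset\Z^N$, $\F_A$ is the completed $\sigma$-field generated by $\xi_A=(\xi_v,\ v\in A)$. A variable $F$ is \emph{centred given $A$} if $\E(F|\F_A)=0$. It is then centred given every subset of $A$.

As in \cite{li}, the single-index model is a statement about the conditional law.

\begin{itemize}
\item[(H1)] There are an open interval $I$, a finite set $\V\subset\Z^N\setminus\{0\}$ and nonzero numbers $(\phi_v,\ v\in\V)$ such that, given all the other variables, $\xi_0$ lies in $I$ and has density
\[
p\Big(\,\cdot\ \Big|\ \sum_{v\in\V}\phi_v\xi_v\Big).
\]
The function $p$ is positive and continuous on $I\times J$, where $J=\sum_v\phi_vI$, and it is not constant in its second argument.
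\end{itemize}

\subsection{Spatial dependence}

Let $\theta_k$ change the sign of the $k$th coordinate of a site. It acts in the obvious way on functions of the field.

\begin{itemize}
\item[(H2)] The field has a spectral density.
\item[(H3)] The field is \emph{reflection positive}: for each $k$, its law is invariant under $\theta_k$, and $\E(F\,\theta_kF)\ge0$ for all $F\in L^2(\F_{\{v_k\ge0\}})$.
\end{itemize}

\begin{rem}\label{rem:ex}
(H2) holds when the covariances are summable. By Davydov's inequality this is so under the assumptions of \cite{LY}, namely four moments and polynomial mixing with exponent larger than $2N$.

(H3) holds when the field is invariant under the $\theta_k$ and the two sides of each coordinate hyperplane are independent given that hyperplane. Indeed $\E(F\,\theta_kF)$ is then $\E[\E(F|\F_{\{v_k=0\}})^2]$.
\end{rem}

\subsection{Results on the conditional densities}

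A compatibility argument in the manner of Besag \cite{besag} shows that a field satisfying (H1) is one of his auto-models.

\begin{lem}\label{lem:auto}
Assume \textup{(H1)}, and put $\phi_v=0$ for $v\notin\V$. There are a nonzero multiple $\beta$ of $\phi$, with $\beta_v=\beta_{-v}$, and a positive continuous function $\mu$ on $I$, such that the density of $\xi_w$ given the other variables is $p_{s_w}$, where
\begin{equation}\label{eq:auto}
p_s(y)=\mu(y)\,e^{ys-\Lambda(s)},\qquad s_w=\sum_v\beta_v\,\xi_{w+v},
\end{equation}
and $\Lambda(s)$ normalizes. For a finite set $B$, the density of $\xi_B$ given $\F_{B^c}$ is proportional on $I^B$ to
\begin{equation}\label{eq:gibbs}
k_B(x)\,e^{x\cdot h},\qquad h_w=\sum_{v\notin B}\beta_{v-w}\,\xi_v\quad(w\in B),
\end{equation}
where $k_B(x)=\prod_{w\in B}\mu(x_w)\exp\big(\frac12\sum_{v,w\in B}\beta_{v-w}x_vx_w\big)$.
\end{lem}

\begin{rem}
Non-Gaussian examples of (H1)--(H3) are plentiful. Let $\beta$ be invariant under the $\theta_k$ and supported in $Q_1\cup\{\pm2e_1,\dots,\pm2e_N\}$, with $\beta_{2e_k}\ge0$. In the plane this includes the $4$, $8$ and $12$ nearest neighbours. The laws with density proportional to $k_{Q_n}$ are reflection positive (see \cite{FILS,biskup}), and so are their limits. Take for instance $I=(-1,1)$, $\mu$ even and integrable, and $\sum|\beta_v|$ small. By Dobrushin's theorem the limit exists, is stationary and has summable covariances \cite[Chapter 8]{georgii}.
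\end{rem}

\section{The covariance of the inverse regression}\label{s:cov}

A \emph{window} is a finite set $\W$ with $\V\subset\W\subset\Z^N\setminus\{0\}$. Following \cite{LY}, we take $Y=\xi_0$ and $X=\xi_{\W}$, and we put
\[
r(y)=\E(X|Y=y),\qquad \cS=\operatorname{Im}(\Sigma^{-1}\Sigma_e),\qquad \kappa=\Sigma^{-1}\E(XY).
\]
Thus $\cS$ is the space which inverse regression estimates, and $\kappa$ is the vector of kriging weights. The matrix $\Sigma$ is invertible because $X$ has a density. The EDR space is $\R\beta$, and $\beta^TX=s_0$.

\subsection{The reversed inclusion}

\begin{prop}\label{prop:reverse}
Assume \textup{(H1)}. In every window:
\begin{enumerate}
\item[(a)] $\cS$ contains $\beta$ and $\kappa$;
\item[(b)] $\cS=\R\beta$ if and only if the linearity condition holds;
\item[(c)] $r'(y)=\var(X|Y=y)\,\beta$ for $y\in I$.
\end{enumerate}
\end{prop}

\subsection{Gaussian rigidity}

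\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H3)}. Let $\V\subset Q_n$ and $\W\supset Q_{3n}\setminus\{0\}$. The following are equivalent:
\begin{enumerate}
\item[(i)] the field is Gaussian;
\item[(ii)] $\E(X|\beta^TX)$ is a linear function of $\beta^TX$;
\item[(iii)] $\Sigma_e$ has rank one;
\item[(iv)] every vector of $\cS$ vanishes outside $Q_n$;
\item[(v)] the kriging weights $\kappa_v$ vanish outside $Q_n$.
\end{enumerate}
\end{thm}

Condition (v) involves only finitely many covariances.

\begin{cor}\label{cor:prec}
Under \textup{(H1)--(H3)}, the reciprocal of the spectral density is a trigonometric polynomial only if the field is Gaussian.
\end{cor}

\begin{rem}
The window must be larger than the neighbourhood. Let $\W=\V=\{\pm e_1,\dots,\pm e_N\}$, and let the law be invariant under all lattice symmetries. Then $\E(\xi_v|s_0)$ is the same for all $v\in\V$, so (ii) holds for every $\mu$. We do not claim that $Q_{3n}$ is the smallest possible window.
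\end{rem}

\section{Spatial prediction}\label{s:pred}

\subsection{The dimension reduction predictor}

\begin{cor}\label{cor:pred}
In the setting of Theorem \ref{thm:main}, the optimal predictor $\E(Y|X)$ is a function of $(b^TX,\ b\in\cS)$. Its mean square error is smaller than that of kriging if and only if the linearity condition fails. In that case $\dim\cS\ge2$.
\end{cor}

The predictor of \cite{LY}, built on the whole of $\cS$, therefore has the right target without any linearity condition. Whenever there is something to gain over kriging, however, it smooths over at least one superfluous direction. Proposition \ref{prop:reverse}(c) identifies the correct one.

\subsection{The number of neighbours}

By Theorem \ref{thm:main}(iv), the sites which $\cS$ involves do not stay in a bounded set as the window grows, unless the field is Gaussian. The selection rule of \cite[Section 4.2]{LY} uses the coordinates of $r$ instead, on the premise that they vanish outside the Markov neighbourhood. This premise fails for every field considered here.

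\begin{prop}\label{prop:cov}
Assume \textup{(H1)--(H3)}, and let some $v\in\V$ have $v_1\neq0$. Then $\E(\xi_0\xi_{2ke_1})>0$ for all $k\ge1$. In particular $\E(\xi_{2ke_1}|\xi_0)$ is never identically zero.
\end{prop}

\subsection{Rational spectral densities}

Kriging weights of infinite range may still come from a finite ARMA model. For the first-order neighbourhood this too is excluded.

\begin{thm}\label{thm:rational}
Assume \textup{(H1)--(H3)}, with $N\ge2$ and $\V=\{\pm e_1,\dots,\pm e_N\}$. Suppose that some nonzero finite linear combination of the $\xi_v$ is uncorrelated with all but finitely many of them. Then the field is Gaussian. In particular, it is Gaussian if its spectral density is a ratio of trigonometric polynomials.
\end{thm}

The next example shows that $N\ge2$ is necessary here, and that the bound $\dim\cS\ge2$ of Corollary \ref{cor:pred} can be attained.

\begin{prop}\label{prop:line}
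There is a non-Gaussian process on $\Z$ which satisfies \textup{(H1)--(H3)} with $\V=\{-1,1\}$ and has a rational spectral density. Its matrix $\Sigma_e$ has rank exactly two in every window containing $\{\pm1,\pm2\}$.
\end{prop}

\section{Conclusion}\label{s:concl}

When a stationary field is regressed on itself through one index, the linearity condition is far from mild. Under (H1)--(H3) and in a wide enough window, it amounts to Gaussianity. Inverse regression loses no information without it, but overstates both the dimension and the neighbourhood.

The results concern population quantities and a single index. Some restriction on $D$ is needed: a reversible Markov chain with linear one-step regression satisfies \eqref{eq:li} with the two indices $\xi_{-1},\xi_1$, and it need not be Gaussian. We do not know whether (H3) can be dropped, or whether Theorem \ref{thm:rational} holds for every neighbourhood not contained in a line.

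\section{Proofs and technical lemmas}\label{s:proof}

\subsection{Proof of Lemma \ref{lem:auto}}

Resample the sites of a finite set $B$ one after another from their conditional densities. This preserves the law of the field, and produces a positive density on $I^B$. Hence $\xi_B$ has a positive density on $I^B$ given $\F_{B^c}$.

Put $L_{y,y'}(s)=\log p(y|s)-\log p(y'|s)$. Take $B=\{0,v\}$ and compute the mixed difference of the logarithm of this density in two ways. We get
\begin{equation}\label{eq:comp}
L_{y,y'}(\sigma+\phi_vz)-L_{y,y'}(\sigma+\phi_vz')
=L_{z,z'}(\tau+\phi_{-v}y)-L_{z,z'}(\tau+\phi_{-v}y'),
\end{equation}
where $\sigma=\sum_{w\ne v}\phi_wx_w$ and $\tau=\sum_{w\ne-v}\phi_wx_{v+w}$. This holds almost everywhere, and by continuity for all values in $I$ of $y,y',z,z'$ and the $x_w$.

Choose $v\in\V$ of largest Euclidean norm. If $\phi_{-v}=0$, then \eqref{eq:comp} makes each $L_{y,y'}$ locally constant on $J$. Then $p(\cdot|s)$ does not depend on $s$, which is excluded. So $x_{-v}$ occurs in $\sigma$. It does not occur in $\tau$, since $-2v\notin\V$. Varying it gives
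\[
L_{y,y'}(s+a+b)-L_{y,y'}(s+a)-L_{y,y'}(s+b)+L_{y,y'}(s)=0
\]
for each $s\in J$ and all small $a,b$. Being continuous, $L_{y,y'}$ is affine. Its slope has the form $\alpha(y)-\alpha(y')$, and for every $v\neq0$ equation \eqref{eq:comp} becomes
\[
\phi_v\,(\alpha(y)-\alpha(y'))(z-z')=\phi_{-v}\,(\alpha(z)-\alpha(z'))(y-y').
\]
Thus $\alpha$ is affine. Its slope $\lambda$ is nonzero because $p$ depends on $s$, and so $\phi_v=\phi_{-v}$. This proves \eqref{eq:auto} with $\beta=\lambda\phi$.

Finally, divide the conditional density of $\xi_B$ by \eqref{eq:gibbs}. By \eqref{eq:auto} the quotient is almost everywhere independent of each coordinate, so it is constant. \qed

\subsection{Completeness and reflection}

We use two standard facts.

\begin{itemize}
\item[(F1)] If a stationary field has a spectral density, then any nonzero finite linear filter of it spans the same closed subspace of $L^2$. The reason is that a nonzero trigonometric polynomial vanishes only on a null set. Under (H2) this applies to $\xi$ and to its restriction to a hyperplane $\{v_1=j\}$.
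\item[(F2)] Assume (H3), let $\theta$ be the reflection in $\{v_k=j\}$, and let $u\in L^2(\F_{\{v_k\ge j\}})$. If $\E(u\,\theta u)=0$, then $u$ is centred given $\{v_k\le j\}$. This is the Cauchy--Schwarz inequality for the form $\E(F\,\theta G)$. The two half-spaces may be exchanged.
\end{itemize}

The first lemma is a conditional version of the completeness of exponential families.

\begin{lem}\label{lem:complete}
Assume \textup{(H1)}, and let $F\in L^1$ be centred given $A$.
\begin{enumerate}
\item[(a)] Let $B\subset A$ be finite, and suppose $F=\sum_{w\in B}a_w\xi_w+G$ with $a\in\R^B$ and $G\in L^1(\F_{B^c})$. Then for all $t\in\R^B$,
\[
\E\Big[(F+i\,a\cdot t)\exp\Big(i\sum_{w\in B}t_ws_w\Big)\,\Big|\,\F_A\Big]=0 .
\]
\item[(b)] If $F$ is $\F_K$-measurable, then $\E\big(F\,|\,\F_A\vee\sigma(s_w,\ w\in A\setminus K)\big)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $\F_{A\setminus B}$. By \eqref{eq:gibbs}, the law of $(\xi_B,h,G)$ then has the form $k_B(x)e^{x\cdot h}\,dx\,\pi(dh,dg)$ for a positive measure $\pi$. The convex function $x\mapsto\int(1+|g|)e^{x\cdot h}d\pi$ is finite almost everywhere on $I^B$, hence everywhere on $I^B$. Therefore
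\[
\Gamma(\zeta)=\int(a\cdot\zeta+g)\,e^{\zeta\cdot h}\,\pi(dh,dg)
\]
is holomorphic on $I^B+i\R^B$. By hypothesis it vanishes almost everywhere on $I^B$, so it vanishes identically. Taking $\zeta=\xi_B+it$ gives
\[
\E[(F+i\,a\cdot t)e^{it\cdot h}\,|\,\F_A]=0 .
\]
Each $s_w-h_w$ is $\F_A$-measurable, and (a) follows.

For finite $B\subset A\setminus K$, (a) holds with $a=0$. Uniqueness of Fourier transforms gives $\E(F\,|\,\F_A\vee\sigma(s_w,\ w\in B))=0$. Martingale convergence gives (b).
\end{proof}

The second lemma extracts smoothness from an identity of Stein's type.

\begin{lem}\label{lem:score}
Assume \textup{(H1)} and \textup{(H2)}. Suppose that some $U\in L^2$ satisfies
\begin{equation}\label{eq:stein}
\E(Ue^{it\xi_0})=it\,\E e^{it\xi_0}\qquad\text{for all }t\in\R .
\end{equation}
Then $\mu$ is locally absolutely continuous on $I$. With $\ell=-\mu'/\mu$, the variable
\[
\eta_v=\ell(\xi_v)-s_v
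\]
is in $L^2$, is centred given $\{v\}^c$, and satisfies $\E(\eta_v\xi_v)=1$. If $\ell$ is almost everywhere affine, the field is Gaussian.
\end{lem}

\begin{proof}
The density of $\xi_0$ is $f=\E p_{s_0}=\mu M$ on $I$, and $0$ elsewhere. Here $M(y)=\E e^{ys_0-\Lambda(s_0)}$ is finite on $I$ by convexity, hence smooth, and $(M'/M)(y)=\E(s_0|\xi_0=y)$.

Let $\psi(y)=\E(U|\xi_0=y)$. Equation \eqref{eq:stein} says that $f'=-\psi f$ as distributions on $\R$. So $f$ is absolutely continuous on $\R$ and tends to $0$ at both ends of $I$. It follows that $\mu=f/M$ is locally absolutely continuous, and that
\[
\ell(\xi_0)=\E(U+s_0\,|\,\xi_0)\in L^2 .
\]
Differentiating \eqref{eq:stein} at $0$ gives $\E(\eta_0\xi_0)=\E(U\xi_0)=1$.

For almost every value $s$ of $s_0$, the derivative $p_s'=(s-\ell)p_s$ is integrable, so $p_s$ has limits at both ends of $I$. They are zero, by Fatou's lemma applied to $f=\E p_{s_0}$. Hence $\E(\eta_0|\F_{\{0\}^c})=-\int_Ip_{s_0}'=0$.

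Let $\ell$ be affine. Then $p_s$ is the exponential of a polynomial of degree at most two, and it vanishes at both ends of $I$. Thus $I=\R$ and $p_s$ is normal. Since $\E\eta_0=0$, we have $\eta_v=\gamma\xi_v-s_v$ with $\gamma>0$. Consider a finite sum $V=\sum t_v\eta_v=\sum b_v\xi_v$. Integration by parts in each variable gives
\[
\E(Ve^{i\tau V})=i\tau\,(t\cdot b)\,\E e^{i\tau V},\qquad\tau\in\R,
\]
so $V$ is normal. By (F1), every finite linear combination of the $\xi_v$ is an $L^2$ limit of such sums, and is therefore normal.
\end{proof}

Put $H_j=\{v_1\le j\}$, $\Pi_j=\{v_1=j\}$ and $R=\max\{v_1:v\in\V\}$. The third lemma moves the conditioning forward by one hyperplane.

\begin{lem}\label{lem:step}
Assume \textup{(H1)}, \textup{(H2)} and $R\ge1$. Let $F=\chi(\xi_0)+\sum_{v\ne0}a_v\xi_v\in L^2$, the sum being finite. Let $j<R$, and let $F$ be centred given $H_{j-1}$. Then for every finite linear combination $V$ of $(\xi_v,\ v\in\Pi_j)$,
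\begin{equation}\label{eq:step}
\E\big[(F-i\,\E(FV))\,e^{iV}\,\big|\,\F_{H_{j-1}}\big]=0 .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $a_w=0$ for all $w\in\Pi_{j-R}$;
\item[(b)] $\E(F\xi_v)=0$ for all $v\in\Pi_j$;
\item[(c)] $F$ is centred given $H_j$.
\end{enumerate}
\end{lem}

\begin{proof}
The hyperplane $\Pi_{j-R}$ lies in $H_{j-1}$ and does not contain $0$. For $w\in\Pi_{j-R}$, put $s_w^+=\sum_{v\in\Pi_j}\beta_{v-w}\xi_v$. Then $s_w-s_w^+$ is $\F_{H_{j-1}}$-measurable. For a finite sum $V=\sum t_ws_w^+$, Lemma \ref{lem:complete}(a) gives
\[
\E[(F+i\tau\,a\cdot t)\,e^{i\tau V}\,|\,\F_{H_{j-1}}]=0,\qquad\tau\in\R .
\]
Take expectations and differentiate at $\tau=0$. We find $a\cdot t=-\E(FV)$, which proves \eqref{eq:step} for these $V$. By (F1) they are dense in the closed linear span of $\xi_{\Pi_j}$, and \eqref{eq:step} passes to the limit in $L^1$.

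The relation $a_w=-\E(Fs_w^+)$ and this density show that (a) and (b) are equivalent. By \eqref{eq:step}, (b) implies (c), as in the proof of Lemma \ref{lem:complete}(b). Clearly (c) implies (b).
\end{proof}

Since $\beta$ is symmetric, the lemma also holds with the first axis reversed.

\subsection{Proof of Proposition \ref{prop:reverse}}

Let $b\in\R^{\W}$. If $\E(b^TX|Y)=0$, then Lemma \ref{lem:complete}(b) with $A=\{0\}$ and $K=\W$ gives $\E(b^TX|s_0)=0$. The converse holds because $X$ and $Y$ are independent given $s_0$. So $\Sigma_e$ and $\var\,\E(X|s_0)$ have the same kernel, and hence the same range. This range contains $r(Y)$ and $\E(X|s_0)$ almost surely. It therefore contains $\E(XY)=\Sigma\kappa$ and $\E(Xs_0)=\Sigma\beta$. This is (a).

If $\E(X|s_0)$ is linear, the range has dimension one. Conversely, if it has dimension one, then $\E(X|s_0)=\psi(s_0)\Sigma\beta$ for a real function $\psi$. Multiplying by $\beta^T$ shows that $\psi$ is linear. This is (b).

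Given $Y=y$, the law of $X$ is proportional to $e^{y\beta^Tx-\Lambda(\beta^Tx)}P_X(dx)$. The integral of $1+\|x\|^2$ against this measure is finite for all $y\in I$, again by convexity. Differentiation under the integral gives (c). \qed

\subsection{Proof of Theorem \ref{thm:main}}

It is classical that (i) implies (ii). Proposition \ref{prop:reverse} gives (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v).

Assume (v), and number the axes so that $R\ge1$. The kriging error $u=Y-\kappa^TX$ is nonzero, involves only sites of $Q_n$, and is orthogonal to $\xi_v$ for $v\in Q_{3n}\setminus\{0\}$. The reflection in any hyperplane $\{v_k=\pm n\}$ maps $Q_n$ into $Q_{3n}\setminus\{0\}$. By (F2), $u$ is centred given each of the half-spaces $\{v_k\le-n\}$ and $\{v_k\ge n\}$. Hence $U=u/\E u^2$ satisfies
\[
\E(U\xi_0)=1,\qquad \E(U\xi_v)=0\quad\text{for all }v\neq0 .
\]

Apply Lemma \ref{lem:step} to $U$ for $j=-n+1,\dots,-1$. We find that $U$ is centred given $H_{-1}$. Then \eqref{eq:step}, with $j=0$ and $V=t\xi_0$, yields \eqref{eq:stein}. So Lemma \ref{lem:score} applies, and we may put
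\[
F=U-\eta_0=\chi(\xi_0)+\sum_{v\ne0}a_v\xi_v,\qquad \chi(y)=\frac{y}{\E u^2}-\ell(y).
\]
This variable is centred given $H_{-1}$, and it is orthogonal to every $\xi_v$, including $\xi_0$.

Now apply Lemma \ref{lem:step} to $F$, first for all $j\le0$ and then for $j=1,\dots,R-1$. We find that $a_v=0$ when $v_1<0$, and that $F$ is centred given $H_0$. Reversing the first axis, $a_v=0$ also when $v_1>0$. So $F$ is $\F_{H_0}$-measurable, and $F=0$.

Finitely many $\xi_v$ have a positive joint density on a product of copies of $I$. Hence $\chi$ is almost everywhere constant and $\ell$ is affine. By Lemma \ref{lem:score} the field is Gaussian. \qed

\subsection{Proofs of the corollaries and of Proposition \ref{prop:cov}}

If the reciprocal of the spectral density is a trigonometric polynomial with coefficients $b_v$, then $b_0>0$ and $\sum b_v\xi_v$ is orthogonal to every $\xi_w$, $w\ne0$. So (v) holds for large $n$. This proves Corollary \ref{cor:prec}.

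The predictor $\E(Y|X)$ is a function of $\beta^TX$, and $\beta\in\cS$. It equals $\kappa^TX$ for a Gaussian field. Conversely, if it equals $\kappa^TX$, then $\kappa\in\R\beta$ because $X$ has a positive density on $I^{\W}$, and (v) holds. Corollary \ref{cor:pred} now follows from Theorem \ref{thm:main}.

Finally, $\E(\xi_0\xi_{-2ke_1})\ge0$ by (H3). If it were zero, $\xi_0$ would be centred given $H_{-k}$ by (F2). Lemma \ref{lem:step}, with $a=0$, would make it centred given $H_0$, so that $\xi_0=0$. This contradiction and stationarity prove Proposition \ref{prop:cov}. \qed

\subsection{Proof of Theorem \ref{thm:rational}}

The assumptions of the theorem are in force. Write $\beta_k=\beta_{e_k}$, and number the axes so that $|\beta_1|\le|\beta_2|$. Put
\[
q=-\beta_1/\beta_2,\qquad\Delta_n=\{v:v_1+v_2=n\}.
\]
Thus $0<|q|\le1$. The next lemma takes the place of the Reeh--Schlieder theorem.

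\begin{lem}\label{lem:finite}
Let $K\subset\{v_1+v_2\ge n\}$ be finite and nonempty. Let $F\in L^1(\F_K)$ be centred given some half-space $H_j$. Then $F$ is centred given $\Omega^c$ for some finite set $\Omega\subset\{v_1+v_2>n\}$.
\end{lem}

\begin{proof}
Start from $H_j$, enumerate the remaining sites, and add each in turn if $F$ stays centred. By martingale convergence we obtain a maximal set $A\supset H_j$ given which $F$ is centred. Put $\Omega=A^c$ and $\mathcal G=\F_A\vee\sigma(s_w,\ w\in A\setminus K)$. By Lemma \ref{lem:complete}(b) and maximality,
\begin{equation}\label{eq:max}
\text{no $\xi_z$ with $z\in\Omega$ is $\mathcal G$-measurable.}
\end{equation}
In particular,
\begin{equation}\label{eq:one}
\text{no site of $A\setminus K$ has exactly one neighbour in $\Omega$.}
\end{equation}

\emph{Step 1: $\Omega$ lies in a cone.} Let $\delta(v)=|v_2|+\dots+|v_N|-v_1$ and $C=\max_K\delta$. We show that $\delta(z)\le C$ for $z\in\Omega$, by induction on $z_1$, which exceeds $j$. Put $w=z-e_1$, so that $\delta(w)=\delta(z)+1$. If $w\in\Omega\cup K$, then $\delta(w)\le C$. Otherwise, by \eqref{eq:one}, $w$ has a neighbour $z'\ne z$ in $\Omega$. Then $z_1'<z_1$, and $\delta(z)=\delta(w)-1\le\delta(z')\le C$.

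\emph{Step 2: $\Omega$ is finite.} Let $C'=\max_K(v_1+|v_2|)$, and suppose that $\Omega'=\Omega\cap\{v_1+v_2>C'\}$ is not empty. By Step 1, $v_1-v_2$ attains its minimum over $\Omega'$ at some site $z$. For $k\ge0$ put
\[
z^{k}=z+k(e_1+e_2),\qquad w^{k}=z^{k}+e_2 .
\]
The site $w^k$ and all its neighbours satisfy $v_1+v_2>C'$. Two of these neighbours are $w^k-e_2=z^k$ and $w^k+e_1=z^{k+1}$. At the others, and at $w^k$ itself, $v_1-v_2$ is less than the minimum. So these sites belong to $A$, and $w^k\in A\setminus K$. It follows that
\[
\beta_2\xi_{z^k}+\beta_1\xi_{z^{k+1}}=\beta_2(\xi_{z^k}-q\,\xi_{z^{k+1}})
\]
is $\mathcal G$-measurable for each $k$. By telescoping, so is $\xi_z-q^k\xi_{z^k}$, and hence so is
\[
\xi_z-\frac1m\sum_{k=0}^{m-1}q^k\xi_{z^k}.
\]
The function $m^{-1}\sum_{k<m}q^ke^{ik(\omega_1+\omega_2)}$ is bounded by $1$ and tends to $0$ for almost every frequency $\omega$. By (H2), the average above tends to $0$ in $L^2$. Thus $\xi_z$ is $\mathcal G$-measurable, contrary to \eqref{eq:max}.

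So $v_1+v_2\le C'$ on $\Omega$. Replacing $e_2$ by $-e_2$ gives $v_1-v_2\le C'$. Therefore $v_1\le C'$ on $\Omega$, and $\Omega$ is finite by Step 1.

\emph{Step 3: $v_1+v_2>n$ on $\Omega$.} If $\Omega\ne\emptyset$, take $z\in\Omega$ with least $z_1+z_2$ and, among these, with least $z_1$. Then $z-e_1$ lies in $A$, and $z$ is its only neighbour in $\Omega$. By \eqref{eq:one}, $z-e_1\in K$. So $z_1+z_2>n$.
\end{proof}

\begin{lem}\label{lem:edge}
In Lemma \ref{lem:finite}, suppose that $F=\sum_{v\in K}F_v(\xi_v)$ with integrable terms, and put $F_v=0$ for $v\notin K$. Then $F_w$ is almost everywhere affine for every $w\in\Delta_n$. The slopes $a_w$ satisfy
\begin{equation}\label{eq:div}
a_w=\beta_1c_{w+e_1}+\beta_2c_{w+e_2},\qquad w\in\Delta_n,
\end{equation}
for some finitely supported family $(c_z,\ z\in\Delta_{n+1})$.
\end{lem}

\begin{proof}
Enlarge $\Omega$ so that it contains $K\setminus\Delta_n$. It still does not meet $\Delta_n$, and so
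\[
\sum_{w\in\Delta_n}F_w(\xi_w)=-\E\Big(\sum_{v\in\Omega}F_v(\xi_v)\,\Big|\,\F_{\Omega^c}\Big).
\]
By \eqref{eq:gibbs} with $B=\Omega$, the right side is a function of $(h_z,\ z\in\Omega)$. The identity involves finitely many variables, so it holds Lebesgue almost everywhere on a product of copies of $I$. The variables $x_w$, $w\in\Delta_n$, enter the right side only through the sums $\beta_1x_{z-e_1}+\beta_2x_{z-e_2}$, $z\in\Delta_{n+1}$.

Fix a line $w^k=w^0+k(e_1-e_2)$, $k\in\Z$, in $\Delta_n$. Since $\beta_1+\beta_2q=0$, adding $tq^k$ to each $x_{w^k}$ changes none of these sums. The $F_w$ are locally integrable, as $\xi_0$ has a positive continuous density on $I$. We may therefore differentiate the left side in this direction, in the sense of distributions:
\[
\sum_kq^kF'_{w^k}(x_{w^k})=0 .
\]
The variables are separate, so each $F'_{w^k}$ is a constant $a_{w^k}$. The Laurent polynomial $\sum_ka_{w^k}T^k$ then vanishes at $T=q$, so it is divisible by $\beta_1+\beta_2T$. Let $c_{w^k+e_1}$ be the coefficient of $T^k$ in the quotient. Since $w^k+e_2=w^{k-1}+e_1$, this gives \eqref{eq:div} on the line. Only finitely many lines meet $K$.
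\end{proof}

We now prove the theorem. Let $u=\sum a_v\xi_v\ne0$ be as in its statement. If the spectral density is rational, such a $u$ is obtained by using the coefficients of the denominator and taking a real or an imaginary part. For $j$ negative enough, $u$ is orthogonal to its reflection in $\Pi_j$. By (F2) it is centred given $H_j$.

Let $n$ be the least value of $v_1+v_2$ on the support of $a$. Lemma \ref{lem:edge} gives a family $c$ satisfying \eqref{eq:div}, and $c_z\ne0$ for some $z\in\Delta_{n+1}$. Take $\Omega$ from Lemma \ref{lem:finite}, enlarged to contain the support of $c$.

We first check that Lemma \ref{lem:score} applies. Put $w^k=z-e_1+k(e_1-e_2)\in\Delta_n$, and choose $m\ge1$ with $z'=w^m+e_1\notin\Omega$. Let $t_{w^k}=q^{k-1}/\beta_2$ for $1\le k\le m$. By telescoping,
\[
\sum_{k=1}^mt_{w^k}\big(\beta_1\xi_{w^k+e_1}+\beta_2\xi_{w^k+e_2}\big)=\xi_z-q^m\xi_{z'} .
\]
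The other neighbours of the $w^k$ satisfy $v_1+v_2\le n$. So $\sum_kt_{w^k}s_{w^k}-\xi_z$ is $\F_{\Omega^c}$-measurable. The same telescoping and \eqref{eq:div} give $\sum_kt_{w^k}a_{w^k}=c_z$. Lemma \ref{lem:complete}(a), with $A=\Omega^c$ and $B=\{w^1,\dots,w^m\}$, now yields
\[
\E\big[(u+i\tau c_z)\,e^{i\tau\xi_z}\big]=0,\qquad\tau\in\R .
\]
Up to a translation, this is \eqref{eq:stein} with $U=-u/c_z$.

We may thus consider
\[
F=u+\sum_{v\in\Delta_{n+1}}c_v\,\eta_v=u+\sum_{v\in\Delta_{n+1}}c_v\big(\ell(\xi_v)-s_v\big).
\]
It is a finite sum of integrable functions of single variables. By Lemma \ref{lem:score}, it is centred given $H_j$ for $j$ negative enough. By \eqref{eq:div}, its terms on $\Delta_n$ cancel, so Lemma \ref{lem:edge} applies to $F$ with $n+1$ in place of $n$. The term of $F$ at the site $z$ is $c_z\ell$ plus a linear function. Hence $\ell$ is affine, and the field is Gaussian by Lemma \ref{lem:score}. \qed

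\subsection{Proof of Proposition \ref{prop:line}}

We use the following theorem of Bleher and Sinai \cite{BS}; see \cite[Theorem 4.1 and (2.8)]{bleher}. Let $\rho=2^{-a/2}$, where $a>3/2$ is close enough to $3/2$. There are a probability measure $\nu$ on $\R$, with a density bounded by $Ce^{-cs^4}$ for some $C,c>0$, and a constant $Z>0$, such that for all Borel sets $A$,
\[
\nu(A)=Z^{-1}\iint 1_A\big(\rho(s+t)\big)\,e^{st}\,\nu(ds)\,\nu(dt).
\]
We take $a<2$, so that $\rho$ and $1/(2\rho)$ are distinct points of $(0,1)$. Markov chains attached to such fixed points are used in the study of hierarchical models, and an eigenfunction identity related to the one below appears in Biskup and Huang \cite[Section 4.1]{BH}.

Let $Pg(x)=\E g(\rho x+\sqrt{1-\rho^2}\,\zeta)$, with $\zeta$ standard normal, and put
\[
L(x)=Z^{-1}\int e^{xs-s^2/2}\,\nu(ds).
\]
Then $L+|L'|\le C_1\exp(C_1|x|^{4/3})$ for some $C_1$. Inserting $2st=(s+t)^2-s^2-t^2$ in the equation for $\nu$ gives
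\[
L=P(L^2).
\]
Hence $Tg=P(L^2g)/L$ is a Markov operator. It is reversible for the probability measure proportional to $L(x)^3e^{-x^2/2}dx$, which has all moments. Let $\xi$ be the corresponding stationary chain. It satisfies (H3) by Remark \ref{rem:ex}. It satisfies (H1), because the density of $\xi_0$ given the other variables is proportional to
\[
L(y)\exp\Big(-\frac{1+\rho^2}{2(1-\rho^2)}\,y^2+\frac{\rho}{1-\rho^2}\,y\,(\xi_{-1}+\xi_1)\Big).
\]

Put $g_0(x)=x$ and $g_1=L'/L$; both are square integrable. Differentiating $L=P(L^2)$ gives $L'=2\rho\,P(LL')$. Together with Gaussian integration by parts, this shows that
\[
Tg_1=\frac{1}{2\rho}\,g_1,\qquad Tg_0=\rho\,g_0+\frac{1-\rho^2}{\rho}\,g_1 .
\]
The function $\log L$ is strictly convex and grows more slowly than $x^2$, so $g_1$ is not affine. Thus $g_0$ and $g_1$ span a plane which is invariant under $T$, with eigenvalues $\rho$ and $1/(2\rho)$. Since $T^kg_0\to0$, we have $\E\xi_0=0$. Moreover, for some constants $c_1,c_2$,
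\[
\E(\xi_0\xi_k)=c_1\rho^{|k|}+c_2(2\rho)^{-|k|}.
\]
So the spectral density exists and is rational.

Finally, $\E(\xi_k|\xi_0)=T^{|k|}g_0(\xi_0)$. These functions lie in the plane. The functions $g_0$ and $Tg_0$ are independent and $T$ is invertible on the plane, so $Tg_0$ and $T^2g_0$ span it. Hence $\Sigma_e$ has rank two, and in particular $\xi$ is not Gaussian. \qed

\end{document}
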